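\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Query-optimal parallel tomography of unitary channels:\\ a short proof via the Poisson kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Li, and Yang recently proved that $8\pi d^2/\eps$ parallel queries are enough to learn a $d$-dimensional unitary channel to diamond distance $\eps$. We give a short proof of their theorem, including its exact query bound. We take the amplitude of the estimation error $W$ to be one Taylor coefficient of $\det(\id-rW)^{-3d}$. A logarithmic derivative bounds the number of queries, and the Poisson formula, applied to one eigenvalue at a time, bounds the error. The proof uses no irreducible representations, characters, or Slater determinants. Raising the exponent recovers the optimal dependence on the failure probability, first obtained by Schmidhuber and Harrow.
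\end{abstract}

\tableofcontents

\section{Introduction}

An isolated quantum system with $d$ levels evolves by a channel $\mathcal U(\cdot)=U(\cdot)U^\dagger$ for some $U\in\U(d)$. In \emph{unitary channel tomography}, a learner queries $\mathcal U$ as a black box and must name a unitary channel close to it. Closeness is measured in diamond distance, so the estimate has to be accurate on every input, entangled or not.

Haah, Kothari, O'Donnell, and Tang \cite{HKOT23} showed that accuracy $\eps$ costs $\Theta(d^2/\eps)$ queries. Their algorithm is sequential and adaptive. A \emph{parallel} strategy with $n$ queries may only prepare a probe state, apply $\mathcal U^{\otimes n}$ to part of it, and measure. He, Li, and Yang \cite{HLY26} proved that such strategies achieve the same order. Their probe is defined through Schur--Weyl duality, with weights given by the ground state of $d$ fermions on a path. The later construction of Schmidhuber and Harrow \cite{SH26} also places fermionic weights on irreducible representations. This leads to the following question:

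\begin{center}
\textit{Can an optimal parallel strategy be built and analyzed without ever decomposing $U^{\otimes n}$?}
\end{center}

We show that it can, by giving a new proof of the following theorem.

\begin{theorem}[Query-optimal parallel tomography {\cite[Theorem 1.1]{HLY26}}]\label{thm:main}
Let $d\ge1$, $0<\eps<2$, and $L=\lceil 8\pi d/\eps\rceil-1$. There is a parallel strategy with at most $Q=d(L-d)\le 8\pi d^2/\eps$ queries that, for every $U\in\U(d)$, returns a classical description of a unitary $\widehat U$ whose channel satisfies
\[
\Pr\left[\big\|\widehat{\mathcal U}-\mathcal U\big\|_\diamond\le\eps\right]\ge\frac23 .
\]
\end{theorem}

The proof consists of three short lemmas and a choice of constants. Beyond linear algebra and Parseval's identity, it needs only the two textbook formulas stated in Section~\ref{sec:prelim}.

\subsection{Prior work}

\paragraph{Parallel tomography in diamond distance.}
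The protocol of Yang, Renner, and Chiribella \cite{YRC20} gives $\mathcal O(d^{2.5}/\eps)$ queries once its fidelity guarantee is converted to diamond distance \cite{HKOT23}. Scully and Zhou \cite{SZ26} obtained $\mathcal O(d^2\log d/\eps)$, concurrently with \cite{HLY26}.

The proof in \cite{HLY26} identifies Young diagrams with fermionic occupation states and diagonalizes a hopping Hamiltonian. It then derives the law of the eigenphases from the Weyl character formula and the Cauchy--Binet formula, computes a one-particle marginal, and estimates trigonometric sums and integrals. None of these steps appears here. We do keep three of its ideas: passing to eigenvalues by the Weyl integration formula, taking a union bound over them, and using invariance under a global phase to separate different query numbers.

Schmidhuber and Harrow \cite[Theorems 7.6 and 7.7]{SH26} proved that the optimal number of queries for failure probability $\delta$ is $\Theta(d(d+\log(1/\delta))/\eps)$. Their ``determinant windows'' \cite[Section 7.1.4]{SH26} are the closest construction to ours. They weight the irreducible representations by a Slater determinant whose modes are chosen so that the density of the estimate has a closed form. The idea of aiming for a closed-form density is therefore already in their work.\footnote{Our comparison with \cite{SH26} concerns the construction. We do not claim that the tail estimate in Lemma~\ref{lem:tail} has no counterpart there.} We write down the density directly and never compute any weights. They also give circuits and treat isometries, which we do not.

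\paragraph{Covariant estimation.}
Covariant strategies for estimating a unitary were developed in \cite{CDS05,BCD10}. Chiribella, D'Ariano, and Perinotti \cite{CDP08} showed that parallel strategies are optimal for invariant cost functions. Their observation is that the normalization operator of a covariant strategy commutes with the queries, and so can be moved into the probe. Lemma~\ref{lem:realize} is this observation applied to the square-root measurement \cite{HW94}, and we prove it in full. One could also apply the result of \cite{CDP08} to the algorithm of \cite{HKOT23}. That route leaves all the difficulty inside the cited algorithm and does not supply the explicit bound $Q$, so we do not use it.

\paragraph{Kernels on the unitary group.}
The function $\det(\id-rW)^{-d}$ is a special value of the Cauchy--Szeg\H{o} kernel of the matrix ball, studied by Hua \cite{Hua63}. The function we use for Theorem~\ref{thm:main} is its cube. No result from that theory is needed.

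\subsection{Applications}

A larger exponent in the same proof gives the upper bound of \cite{SH26} for unitaries.

\begin{corollary}[Tomography with high confidence]\label{cor:confidence}
For $0<\delta<1$, success probability at least $1-\delta$ in the task of Theorem~\ref{thm:main} is achievable with at most $25d\left(d+\frac13\log_3(1/\delta)\right)/\eps$ parallel queries.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:confidence}]
Take $k=\lfloor\log_3(1/\delta)\rfloor$ in Section~\ref{sec:parameters}, and use Eqs.~\eqref{eq:failure} and \eqref{eq:queries}.
\end{proof}

The application to boundary-regime channel tomography in \cite[Section 1.2]{HLY26} uses only the statement of Theorem~\ref{thm:main}, so it carries over. The application there to fermionic linear optics relies on the particular probe of that paper, and we do not reprove it.

\subsection{Technical overview}

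\paragraph{Choosing the amplitude first.}
Write $W=\widehat U^\dagger U$ for the error. If $F$ is any homogeneous polynomial of degree $n$ in the entries of $W$, then $n$ parallel queries can produce an error with density proportional to $|F|^2$ (Lemma~\ref{lem:realize}). We therefore need a polynomial of low degree with little mass on the failure event. It is easier to analyze the generating function
\[
f(W)=\det(\id-rW)^{-s},\qquad s=3d,\quad 1-r=\Theta(\eps).
\]
Its logarithmic derivative is at most $sd/(1-r)=\mathcal O(d^2/\eps)$. By averaging, some homogeneous part of $f$ with degree of this order performs as well as $f$, up to a constant factor in the failure probability (Lemma~\ref{lem:degree}).

\paragraph{Moving one eigenvalue into the disc.}
Under the density proportional to $|f|^2$, the eigenvalues of $W$ are attracted to the point $r$ and repel one another. We fix all but one of them, and compare the amplitude when the free eigenvalue is at $z$ with its value at $r$, inside the unit disc. The fixed eigenvalues lie on the circle, so none of them can come too close to $r$. If $|z-r|=x(1-r^2)$, repulsion gains at most $(2x)^{d-1}$, wherever they are, while attraction loses $x^{s-1}$. For $s=3d$, the loss dominates exponentially in $d$ once $x$ exceeds a constant (Lemma~\ref{lem:tail}). The union bound then costs no extra queries.

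\section{Preliminaries}\label{sec:prelim}

Let $\T=\{z\in\C:|z|=1\}$, with uniform probability measure $\nu$. We write $\dd W$ for the Haar probability measure on $\U(d)$, which is invariant under translations and inversion, and set $\|F\|^2=\int|F(W)|^2\dd W$. A set $B\subseteq\U(d)$ is \emph{phase-invariant} if $zB=B$ for every $z\in\T$. Calligraphic letters denote the channels of the corresponding unitaries, and $\mathcal I$ is the identity channel. The diamond distance is unnormalized: it is the largest trace norm of the difference of the two outputs, over pure inputs on the system and a reference.

\begin{fact}[Weyl integration formula {\cite[Theorem 3.1]{Mec19}}]\label{fact:weyl}
The eigenvalues $z_1,\dots,z_d$ of a Haar-random $W\in\U(d)$, listed in uniformly random order, have density $\frac1{d!}\prod_{i<j}|z_i-z_j|^2$ with respect to $\nu^{\otimes d}$.
\end{fact}

\begin{fact}[Poisson formula {\cite[Chapter 11]{Rud87}}]\label{fact:poisson}
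Let $0<r<1$ and $P(z)=(1-r^2)/|1-rz|^2$. If $h$ is holomorphic on a neighborhood of the closed unit disc, then $\int_\T hP\dd\nu=h(r)$. In particular, $P$ is a probability density on $\T$.
\end{fact}

\section{Constructing the learning algorithm}

\subsection{Parallel strategies from polynomials}

\begin{lemma}[Realizing a polynomial amplitude]\label{lem:realize}
Let $F$ be a homogeneous polynomial of degree $n$ in the entries of a $d\times d$ matrix, with $\|F\|>0$. There is a parallel strategy with $n$ queries such that, for every $U\in\U(d)$, the error $W=\widehat U^\dagger U$ has density $|F(W)|^2/\|F\|^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Let $R_V=V^{\otimes n}\otimes\id$ act on $(\C^d)^{\otimes n}\otimes(\C^d)^{\otimes n}$, and let $\ket b=\sum_i\ket i\ket i$. The coordinates of $R_W\ket b$ are the entries of $W^{\otimes n}$, which include every monomial of degree $n$. Hence $F(W)=\bra aR_W\ket b$ for some vector $\ket a$. Define
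\[
\ket{a_V}=R_V\ket a,\qquad S=\int\ket{a_V}\bra{a_V}\dd V .
\]
By Haar invariance, $S$ commutes with every $R_U$, and $\bra bS\ket b=\int|F(V^\dagger)|^2\dd V=\|F\|^2$. By continuity in $V$, every $\ket{a_V}$ lies in the support of $S$. We take the inverse of $S$ on this support, and use the probe and measurement
\[
\ket\Psi=\frac{S^{1/2}\ket b}{\|F\|},\qquad E(\mathrm dV)=S^{-1/2}\ket{a_V}\bra{a_V}S^{-1/2}\dd V .
\]
The probe is a unit vector, and $E$ is a POVM on the support of $S$. The state after the queries is $R_U\ket\Psi=S^{1/2}R_U\ket b/\|F\|$, which lies in that support. The outcome $V$ therefore has density
\[
\frac{\big|\bra{a_V}S^{-1/2}S^{1/2}R_U\ket b\big|^2}{\|F\|^2}=\frac{|F(V^\dagger U)|^2}{\|F\|^2}.
\]
Output $\widehat U=V$. The claim follows because $V\mapsto V^\dagger U$ preserves Haar measure.
\end{proof}

\subsection{Finding a good polynomial via a generating function}

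Fix $0<r<1$ and an integer $s\ge d$. For $W\in\U(d)$ with eigenvalues $z_1,\dots,z_d$, define a function $f$ and a probability measure $\mu$ by
\[
f(W)=\det(\id-rW)^{-s}=\prod_{j=1}^d(1-rz_j)^{-s},\qquad \mu(\mathrm dW)=\frac{|f(W)|^2}{\|f\|^2}\dd W .
\]
For $|z|<1/r$, expand
\[
\det(\id-rzW)^{-s}=\sum_{n\ge0}z^nf_n(W).
\]
The coefficient of $z^m$ in $\det(\id-rzW)$ is a homogeneous polynomial of degree $m$ in the entries of $W$, and the constant term is $1$. It follows that $f_n$ is a homogeneous polynomial of degree $n$.

\begin{lemma}[Selecting one degree]\label{lem:degree}
Let $M=sdr/(1-r)$. For every measurable phase-invariant set $B\subseteq\U(d)$, there is an integer $0\le n\le\frac{10}{9}M$ such that $\|f_n\|>0$ and
\[
\frac1{\|f_n\|^2}\int_B|f_n|^2\dd W\le\frac{16}{3}\,\mu(B).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
By phase invariance and Parseval's identity on $\T$,
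\begin{equation}\label{eq:parseval}
\int_B|f|^2\dd W=\int_B\int_\T|f(zW)|^2\dd\nu(z)\dd W=\sum_{n\ge0}\int_B|f_n|^2\dd W .
\end{equation}
Next, differentiate the expansion at $z=1$:
\[
g(W):=\sum_{n\ge0}nf_n(W)=f(W)\cdot s\sum_{j=1}^d\frac{rz_j}{1-rz_j}.
\]
Thus $|g|\le M|f|$ pointwise. The computation in Eq.~\eqref{eq:parseval}, applied to $g$ on all of $\U(d)$, gives
\[
\sum_{n\ge0}n^2\|f_n\|^2=\|g\|^2\le M^2\|f\|^2 .
\]
The degrees $n>\frac{10}9M$ therefore contribute at most $\frac{81}{100}\|f\|^2$ to $\sum_n\|f_n\|^2=\|f\|^2$. Since $\frac{19}{100}\ge\frac3{16}$, we obtain, using Eq.~\eqref{eq:parseval} for the second inequality,
\[
\sum_{n\le10M/9}\|f_n\|^2\ge\frac3{16}\|f\|^2,\qquad \sum_{n\le10M/9}\int_B|f_n|^2\dd W\le\mu(B)\|f\|^2 .
\]
Among these $n$ with $\|f_n\|>0$, the smallest ratio of corresponding terms is at most the ratio of the two sums.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

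\subsection{Reformulating the failure probability}

By unitary invariance of the diamond norm, a strategy fails exactly when its error $W$ lies in the phase-invariant set
\[
B=\{W\in\U(d):\|\mathcal W-\mathcal I\|_\diamond>\eps\}.
\]
Our algorithm is the strategy of Lemma~\ref{lem:realize} for $F=f_n$, where $n$ is given by Lemma~\ref{lem:degree} for this set $B$. The choice of $n$ does not depend on $U$.

For unit vectors $\ket\phi$ and $\ket\psi$, the trace norm of $\ket\phi\bra\phi-\ket\psi\bra\psi$ is $2\sqrt{1-|\braket{\psi|\phi}|^2}$. This is twice the distance from $\ket\phi$ to the line $\C\ket\psi$, so it is at most twice the distance from $\ket\phi$ to $r\ket\psi$. Taking $\ket\phi=(W\otimes\id)\ket\psi$ gives $\|\mathcal W-\mathcal I\|_\diamond\le2\|W-r\id\|_\op$. Consequently,
\begin{equation}\label{eq:reduction}
\Pr\left[\big\|\widehat{\mathcal U}-\mathcal U\big\|_\diamond>\eps\right]\le\frac{16}3\,\mu(B)\le\frac{16}3\,\mu\left\{W:\|W-r\id\|_\op>\frac\eps2\right\}.
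\end{equation}

\subsection{Bounding the tail of one eigenvalue}

\begin{lemma}[Concentration in operator norm]\label{lem:tail}
For every $\tau>0$,
\[
\mu\{W:\|W-r\id\|_\op>\tau\}\le d\,4^{d-1}\left(\frac{1-r^2}{\tau}\right)^{2(s-d)}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Draw $W$ from $\mu$, list its eigenvalues in uniformly random order, and condition on $z_2,\dots,z_d$. By Fact~\ref{fact:weyl}, the conditional density of $z_1$ at $z\in\T$ is proportional to $|1-rz|^{-2s}\prod_{j\ge2}|z-z_j|^2$. It is thus proportional to $|h(z)|^2P(z)$, where
\[
h(z)=(1-rz)^{1-s}\prod_{j=2}^d(z-z_j).
\]
By Cauchy--Schwarz and Fact~\ref{fact:poisson}, the normalizing constant satisfies
\begin{equation}\label{eq:normalization}
\int_\T|h|^2P\dd\nu\ge\left|\int_\T hP\dd\nu\right|^2=|h(r)|^2>0 .
\end{equation}

It remains to compare $h(z)$ with $h(r)$. For $z,w\in\T$, we have $|1-rz|=|z-r|$, $|1-rw|=|w-r|$, and
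\[
(1-r^2)(z-w)=(z-r)(1-rw)-(w-r)(1-rz).
\]
With $x=|z-r|/(1-r^2)$, the triangle inequality gives $|z-w|\le2x|r-w|$. Hence
\begin{equation}\label{eq:ratio}
\left|\frac{h(z)}{h(r)}\right|=x^{1-s}\prod_{j=2}^d\frac{|z-z_j|}{|r-z_j|}\le x^{1-s}(2x)^{d-1}=2^{d-1}x^{-(s-d)} .
\end{equation}
Since $s\ge d$ and $P$ has total mass one, Eqs.~\eqref{eq:normalization} and \eqref{eq:ratio} imply
\[
\Pr\big[\,|z_1-r|>\tau\;\big|\;z_2,\dots,z_d\,\big]\le\int_{|z-r|>\tau}\left|\frac{h(z)}{h(r)}\right|^2P(z)\dd\nu(z)\le4^{d-1}\left(\frac{1-r^2}\tau\right)^{2(s-d)}.
\]
The eigenvalues are identically distributed and $\|W-r\id\|_\op=\max_j|z_j-r|$, so a union bound finishes the proof.
\end{proof}

\subsection{Choosing the parameters}\label{sec:parameters}

For $d=1$ there is only one channel, and no query is needed. Let $d\ge2$ and set
\[
r=1-\frac{2\eps}{15},\qquad s=3d+k,
\]
where $k\ge0$ is an integer. Theorem~\ref{thm:main} uses only $k=0$.

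We have $(1-r^2)/(\eps/2)\le4(1-r)/\eps=\frac8{15}$. Both $(\frac8{15})^2=\frac{64}{225}$ and $4(\frac8{15})^4=\frac{16384}{50625}$ are less than $\frac13$. Eq.~\eqref{eq:reduction} and Lemma~\ref{lem:tail}, with $\tau=\eps/2$, therefore give
\begin{equation}\label{eq:failure}
\Pr\left[\big\|\widehat{\mathcal U}-\mathcal U\big\|_\diamond>\eps\right]\le\frac{16}3\,d\,4^{d-1}\left(\frac8{15}\right)^{4d+2k}\le\frac{4d}{3^{d}}\cdot3^{-k-1}\le3^{-k-1},
\end{equation}
because $4d\le3^d$ for $d\ge2$. By Lemma~\ref{lem:degree}, the number of queries is
\begin{equation}\label{eq:queries}
n\le\frac{10}9\,sd\left(\frac{15}{2\eps}-1\right)\le\frac{25\,sd}{3\eps}-sd .
\end{equation}
For $k=0$, the failure probability is at most $\frac13$, and
\[
n\le\frac{25d^2}\eps-3d^2\le d\left(\frac{8\pi d}\eps-1-d\right)\le d(L-d)=Q .
\]
Finally, $L<8\pi d/\eps$ gives $Q\le8\pi d^2/\eps$. This proves Theorem~\ref{thm:main}. \qed

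\end{document}
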